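# A Short Convergence Proof for the Stochastic Branch and Bound Method

Claude

*Autonomous unpublished manuscript*

## Abstract

A short proof is given of the almost sure convergence theorem of Norkin, Pflug and Ruszczyński for the stochastic branch and bound method. The assumptions are theirs: shrinking partitions, valid bounds that are exact on singletons, a selection of feasible points consistent with the upper bounds, and unbiased equicontinuous estimates. We also state explicitly the strong law of large numbers on each fixed subset, which their proof uses without listing it. The argument compares the method with one that stops branching at a fixed iteration. All four assertions of the theorem then follow from one chain of inequalities.

**Key words.** Stochastic Programming, Global Optimization, Branch and Bound Method, Almost Sure Convergence.

## 1 Introduction

Stochastic global optimization combines two difficulties: the objective can only be sampled, and it may have many local minima. Branch and bound methods overcome the second difficulty when exact bounds are available [2]. Norkin, Ermoliev and Ruszczyński [4] replaced exact bounds by statistical estimates for discrete problems, and Norkin, Pflug and Ruszczyński [6, 7] treated compact feasible sets. Later work includes methods based on stochastic minorants [5] and tree searches guided by confidence bounds [1, 8]. Our aim is to simplify the proof of the main result of [6], its Theorem 3.1.

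The problem to be solved is

$$\min_{x\in X\cap D}\,[F(x)=\mathbb{E}f(x,\theta)], \tag{1.1}$$

where $X\subset\mathbb{R}^n$ is compact, $D\subseteq\mathbb{R}^n$ is closed, $X\cap D\ne\emptyset$, $\theta$ is a random vector, and $F$ is finite and continuous. We write $F^*$ for the optimal value and $X^*$ for the set of minimizers.

The method keeps running averages of random lower and upper bounds on the elements of a partition of $X$. A new element inherits the averages of its parent. Each average therefore mixes observations made on different sets, and the number of sets may grow without limit.

The proof in [6] handles this by cutting the partition tree at a fixed *depth*. It introduces projected partitions, a random time after which they stabilize, two sequences of ancestors for each set, and a reference point to control the early observations. The four assertions are then derived in turn, by means of subsequences, Hausdorff limits and an argument by contradiction.

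We cut at a fixed *iteration* instead. Every set present at that iteration either is never partitioned or is already small. In both cases, later branching hardly changes its estimates. No projection, stabilization time or reference point is needed. The two selection rules of the method then give one chain of inequalities that begins and ends at $F^*$.

Our Lemma 3.1 has the same content as Lemma 3.1 of [6], and is proved here from scratch. The idea of reducing it to finitely many sets by continuity comes from [6] and is the usual route to uniform laws of large numbers. The chain is the classical best-first argument of deterministic branch and bound (see [2, 3]) with error terms added. What we contribute is the cut at a fixed iteration and the resulting short derivation. We know of no simpler proof. The text of the journal version [7] was not available to us, so all comparisons and numbering refer to [6].

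Section 2 states the assumptions and the algorithm. Section 3 contains the entire proof. Section 4, which the proof does not need, explains why the law of large numbers must be assumed and applies the argument to sampled bounds that may violate the continuity assumption of [6].

## 2 The method

### 2.1 Assumptions

A deterministic rule $\Psi$ divides each closed set $Z\subseteq X$ into finitely many closed subsets whose union is $Z$. Repeated application of $\Psi$, starting from $X$, produces a tree with finitely many nodes at each level. The level of a node $Z$ is denoted by $\operatorname{lev}(Z)$. Equal sets at different positions in the tree count as different nodes.

A compact set $Z\subseteq X$ is called *feasible* if $Z\cap D\neq\emptyset$. The Hausdorff distance is denoted by $\operatorname{dist}$. The assumptions of [6] are as follows.

**A1.** *Along any sequence of nodes whose levels tend to infinity, the diameters tend to zero.*

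**A2.** *Real numbers $L(Z)\le\min_{Z\cap D}F\le U(Z)$ are given for all feasible $Z$, and $L(\{z\})=U(\{z\})=F(z)$ for $z\in X\cap D$.*

**A3.** *Random variables $\xi_k(Z)$ and $\eta_k(Z)$, $k\ge1$, with means $L(Z)$ and $U(Z)$ are given for all feasible $Z$. For all $k$ and all feasible $Z,Z'$,*

$$\max\{|\xi_k(Z)-\xi_k(Z')|,\ |\eta_k(Z)-\eta_k(Z')|\}\le\bar K\,g(\operatorname{dist}(Z,Z')).$$

*Here $\bar K\ge0$ is a random variable with $K=\mathbb{E}\bar K<\infty$, and $g:[0,\infty)\to[0,\infty)$ is nondecreasing with $g(\epsilon)\to0$ as $\epsilon\downarrow0$.*

**A4.** *Each feasible $Z$ has a designated point $s(Z)\in Z\cap D$ with $F(s(Z))\le U(Z)$.*

The proof in [6] also uses the following property, when it discards the null sets $\Omega_Z$.

**LLN.** *For each fixed feasible node $Z$, with probability one,*

$$\frac1k\sum_{i=1}^k\xi_i(Z)\to L(Z),\qquad \frac1k\sum_{i=1}^k\eta_i(Z)\to U(Z).$$

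By Kolmogorov's strong laws, LLN holds if each of these sequences is independent and either is identically distributed or has bounded variances. Section 4.1 shows that it cannot be omitted.

**Remark 2.1.** Taking expectations in A3 shows that $L$ and $U$ satisfy the same inequality with $K$ in place of $\bar K$. If $z\in Z\cap D$, then $\operatorname{dist}(Z,\{z\})\le\operatorname{diam}Z$. Hence, by A2, both $L(Z)$ and $U(Z)$ lie within $Kg(\operatorname{diam}Z)$ of $F(z)$, and

$$U(Z)-L(Z)\le 2Kg(\operatorname{diam}Z). \tag{2.1}$$

### 2.2 The algorithm

**Initialization.** Put $\mathcal P_1=\{X\}$, $L_1(X)=\xi_1(X)$ and $U_1(X)=\eta_1(X)$. For $k=1,2,\dots$ perform the next three steps.

**Partitioning.** Choose a *record set* $Y_k$ minimizing $L_k$ over $\mathcal P_k$, and a set $X_k$ minimizing $U_k$ over $\mathcal P_k$. Ties may be broken in any way. The approximate solution is $x^k=s(X_k)$. Replace $Y_k$ by its children.

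**Deletion.** Discard the children that do not meet $D$. Call the resulting family $\mathcal P_{k+1}$.

**Bound estimation.** The *predecessor* $\overline Z\in\mathcal P_k$ of $Z\in\mathcal P_{k+1}$ is $Y_k$ if $Z$ is one of the new children, and is $Z$ itself otherwise. Put

$$\begin{aligned}(k+1)L_{k+1}(Z)&=kL_k(\overline Z)+\xi_{k+1}(Z),\\ (k+1)U_{k+1}(Z)&=kU_k(\overline Z)+\eta_{k+1}(Z).\end{aligned} \tag{2.2}$$

Each $\mathcal P_k$ is thus a finite family of feasible nodes covering $X\cap D$.

## 3 Convergence

Assume A1–A4 and LLN. The tree is countable, so with probability one $\bar K$ is finite and the limits in LLN hold at all feasible nodes simultaneously. Fix such an outcome and any corresponding run of the algorithm. The rest of the argument is deterministic.

No node is partitioned twice, and each level is finite. Therefore $\operatorname{lev}(Y_k)\to\infty$, and A1 gives

$$\delta_m:=\sup_{j\ge m}\operatorname{diam}Y_j\to0\quad\text{as }m\to\infty. \tag{3.1}$$

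Denote the largest estimation error at iteration $k$ by

$$e_k=\max_{Z\in\mathcal P_k}\max\{|L_k(Z)-L(Z)|,\ |U_k(Z)-U(Z)|\}.$$

**Lemma 3.1.** *$e_k\to0$ as $k\to\infty$.*

**Proof.** Fix $m$. For $k>m$ and $Z\in\mathcal P_k$, follow the predecessors of $Z$ back to iteration $m$:

$$Z=Z_k\subseteq Z_{k-1}\subseteq\dots\subseteq Z_m=W,\qquad Z_i\in\mathcal P_i.$$

Either all the $Z_i$ equal $W$, or $W=Y_j$ for some $j\ge m$, and then $\operatorname{diam}W\le\delta_m$. In both cases $\operatorname{dist}(Z_i,W)\le\delta_m$ for all $i$. Summing (2.2) along these sets gives

$$\begin{aligned}L_k(Z)-L(Z)={}&\Big[\frac1k\Big(mL_m(W)+\sum_{i=m+1}^k\xi_i(W)\Big)-L(W)\Big]\\&+\frac1k\sum_{i=m+1}^k\big(\xi_i(Z_i)-\xi_i(W)\big)+\big(L(W)-L(Z)\big).\end{aligned} \tag{3.2}$$

The first line is the error that $W$ would have if branching stopped at iteration $m$. By LLN it tends to zero as $k\to\infty$. It does so uniformly in $Z$, because it depends on $Z$ only through $W$, and $\mathcal P_m$ is finite.

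By A3 and Remark 2.1, the second line is at most $(\bar K+K)g(\delta_m)$ in absolute value. The same reasoning applies to $U_k$. Thus $\limsup_k e_k\le(\bar K+K)g(\delta_m)$, and letting $m\to\infty$ completes the proof. □

**Theorem 3.1** (Norkin, Pflug and Ruszczyński). *Under A1–A4 and LLN, the following hold with probability one, however ties are broken:*

(i) $L_k(Y_k)\to F^*$;

(ii) *every cluster point of $\{Y_k\}$, that is, every limit of points $y_j\in Y_{k_j}$ with $k_j\to\infty$, lies in $X^*$;*

(iii) $U_k(X_k)\to F^*$;

(iv) *every accumulation point of $\{x^k\}$ lies in $X^*$.*

**Proof.** Let $Z_k^*\in\mathcal P_k$ contain a point of $X^*$, and put $\gamma_k=2Kg(\delta_k)$. Using the definition of $e_k$ in the second, fourth and last lines, we have

$$\begin{aligned}
F^*&\le F(x^k)&&\text{since }x^k\in X\cap D\\
&\le U_k(X_k)+e_k&&\text{by A4}\\
&\le U_k(Y_k)+e_k&&\text{by the choice of }X_k\\
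&\le L_k(Y_k)+3e_k+\gamma_k&&\text{by (2.1)}\\
&\le L_k(Z_k^*)+3e_k+\gamma_k&&\text{by the choice of }Y_k\\
&\le F^*+4e_k+\gamma_k&&\text{since }L(Z_k^*)\le F^*.
\end{aligned}$$

Since $e_k\to0$ and $\gamma_k\to0$, every member of this chain tends to $F^*$. This proves (i) and (iii), and shows that $F(x^k)\to F^*$. By A4 we also have $F^*\le F(s(Y_k))\le U_k(Y_k)+e_k$, so $F(s(Y_k))\to F^*$.

The set $X\cap D$ is closed and $F$ is continuous. Hence all accumulation points of $\{x^k\}$ and of $\{s(Y_k)\}$ lie in $X^*$. This gives (iv). It also gives (ii), because by (3.1) every cluster point of $\{Y_k\}$ is an accumulation point of $\{s(Y_k)\}$. □

## 4 Stochastic bounds

### 4.1 The law of large numbers

Assumptions A1–A4 alone do not imply (i), even when the observations are independent. Take $X=D=\{0\}$ and $F=L=U=0$. Let all the $\xi_k$ and $\eta_k$ be independent, with values $\pm k$ of probability $1/2$ each. Then $L_k(Y_k)=k^{-1}\sum_{i\le k}\xi_i$ cannot tend to zero, because $|\xi_k|/k=1$.

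In fact, for independent iterations, LLN is exactly what the theorem requires. Stating it therefore loses no generality in that setting.

**Proposition 4.1.** *Assume A1–A4, and suppose that the families $(\xi_k(\cdot),\eta_k(\cdot))$, $k=1,2,\dots$, are independent. Then (ii) and (iv) hold almost surely. Assertions (i) and (iii) both hold almost surely if and only if LLN holds.*

**Proof.** Fix a feasible node $Z$. The variables $V_k=\xi_k(Z)-\xi_k(X)$ are independent, have mean $L(Z)-L(X)$, and satisfy $|V_k|\le V:=\bar Kg(\operatorname{diam}X)$. Choose $M$ with $\mathbb{P}(V\le M)>0$. Then $\prod_k\mathbb{P}(|V_k|\le M)>0$, so $\sum_k\mathbb{P}(|V_k|>M)<\infty$.

By the Borel–Cantelli lemma, almost surely $V_k$ equals its truncation $V_k\mathbf 1_{\{|V_k|\le M\}}$ for all large $k$. The truncations are independent and have bounded variances. Their means tend to $L(Z)-L(X)$ by dominated convergence. Hence $k^{-1}\sum_{i\le k}V_i\to L(Z)-L(X)$ almost surely. The same argument applies to $\eta$.

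It follows that the variables

$$\xi_k'(Z)=\xi_k(Z)-\xi_k(X)+L(X),\qquad \eta_k'(Z)=\eta_k(Z)-\eta_k(X)+U(X)$$

satisfy A3 and LLN. Using them in (2.2) subtracts from $L_k$ and $U_k$, respectively, the quantities

$$a_k=\frac1k\sum_{i=1}^k\xi_i(X)-L(X),\qquad b_k=\frac1k\sum_{i=1}^k\eta_i(X)-U(X).$$

These do not depend on $Z$, so the same sets $Y_k$ and $X_k$ form a run of the modified method. Theorem 3.1 now gives, almost surely, (ii), (iv) and

$$L_k(Y_k)-a_k\to F^*,\qquad U_k(X_k)-b_k\to F^*.$$

Thus (i) and (iii) together are equivalent to $a_k\to0$ and $b_k\to0$. Since the primed variables satisfy LLN, this is equivalent to LLN for the original ones. □

### 4.2 Interchange relaxation

Section 4.1 of [6] obtains lower bounds by minimizing $f(\cdot,\theta)$ for a sampled value of $\theta$. Such bounds need not satisfy A3. For example, let $X=[0,1]$, $D=\{0,1\}$ and $f(x,\theta)=x$. The minimum over $Z\cap D$ is $0$ for $Z=[0,1]$, but it is $1$ for $Z=[\epsilon,1]$, however small $\epsilon>0$ is. The proof of Section 3 still applies, because it compares two different sets only when one lies inside the other and the larger is small.

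**Proposition 4.2.** *Assume A1. Let $f(x,\theta)$ be integrable for each $x\in X$, and let*

$$|f(x,\theta)-f(x',\theta)|\le\kappa(\theta)\,g(\|x-x'\|),\qquad x,x'\in X,$$

*where $\kappa\ge0$, $\mathbb{E}\kappa(\theta)<\infty$ and $g$ is as in A3. Let $s(Z)\in Z\cap D$ be any deterministic selection, let $\theta^1,\theta^2,\dots$ be independent copies of $\theta$, and put*

$$\xi_i(Z)=\min_{x\in Z\cap D}f(x,\theta^{2i-1}),\qquad \eta_i(Z)=f(s(Z),\theta^{2i}).$$

*Then (i)–(iv) hold with probability one.*

**Proof.** For fixed $Z$, each of the two sequences is integrable, independent and identically distributed. Their means $L(Z)$ and $U(Z)$ satisfy A2 and A4, and LLN holds.

Let $Z\subseteq W$ be feasible. Both $\xi_i(Z)$ and $\xi_i(W)$ are values of $f(\cdot,\theta^{2i-1})$ at points of $W$, so they differ by at most $\kappa(\theta^{2i-1})g(\operatorname{diam}W)$. The analogous bound holds for $\eta_i$. In the same way, evaluating at a common $\theta$ and taking expectations, we see that $L(Z)$, $L(W)$, $U(Z)$ and $U(W)$ differ pairwise by at most $Kg(\operatorname{diam}W)$, where now $K=\mathbb{E}\kappa(\theta)$.

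This gives (2.1). It also bounds the second line of (3.2), and its analogue for $U_k$, by $(\bar K+K)g(\delta_m)$ in absolute value, with

$$\bar K=\sup_k\frac1k\sum_{i=1}^{2k}\kappa(\theta^i).$$

This supremum is almost surely finite by the strong law of large numbers. These two estimates were the only uses of A3 in Section 3. □
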